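\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,natbib,xspace,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\outcomes}{\mathcal{O}}
\newcommand{\types}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CMON}{\ensuremath{\mathtt{CMON}}\xspace}

\title{Multi-parameter Implicit Payment Computation: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from the definitions, of the theorem of Babaioff, Kleinberg and Slivkins that a single call to a cycle-monotone allocation rule yields a truthful mechanism with almost the same outcome. The original proof relies on Rochet's characterization of truthfulness, the multi-parameter payment formula, and a reduction to an earlier theorem on single-parameter domains. Ours uses none of these. We apply cycle-monotonicity along a triangle and average over the size of the triangle. One elementary integral shows that the resulting inequality is exactly the incentive constraint. The mechanism and the class of domains are unchanged, and each of the remaining guarantees takes a few lines.
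\end{abstract}

\xhdr{Keywords.} algorithmic mechanism design, single-call mechanisms, cycle-monotonicity.

\section{Introduction}
\label{sec:intro}

In this paper we give a direct proof of the main theorem of \citet[Theorem 3.1]{BKS13}. The theorem concerns a transformation that turns any cycle-monotone allocation rule into a truthful mechanism while running the rule only once. The transformation shrinks each bid by a random factor, which usually equals $1$, and runs the rule on the new bids. Every agent is charged her reported value for the outcome, and those whose bids were shrunk receive a large rebate. Running the rule only once matters when it cannot be replayed on other bids. In a pay-per-click auction, for instance, nobody learns whether an ad that was not shown would have been clicked.

The hard part of the theorem is truthfulness, and the original proof rests on two other theorems. The first is the characterization of \citet{Rochet87}, together with the integral formula for truthful payments. The second is the single-parameter transformation of \citet{BKS10}, whose proof uses the characterization of \citet{Myerson81} and \citet{AT01} and an analysis of ``self-resampling procedures''. Given these, one shows that the transformed rule is again cycle-monotone. One then attaches a single-parameter domain to each bid vector, deduces truthfulness on that domain from the second theorem, recovers the expected payments from their uniqueness, and matches them with the formula in the first theorem.

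\xhdr{A direct argument.}
Suppose an agent of type $x$ considers bidding $y$, and her bid is going to be multiplied by $c$. We write down the cycle-monotonicity inequality of the \emph{original} rule for the triangle
\[ 0\;\to\; cx\;\to\; cy\;\to\; 0, \]
with the first and last sides finely subdivided. We divide by $c$ and average over $c$. The first side then becomes the expected rebate for bidding $x$, the last side becomes the expected rebate for bidding $y$, and the middle side becomes the gap between her true and reported values. So the inequality says that bidding $y$ does not pay.

The two imported theorems, the auxiliary domains, and the cycle-monotonicity of the transformed rule all drop out. We do not reprove them: no potential function is constructed, and no envelope or uniqueness argument is made. The proof in Section~\ref{sec:transform} cites nothing, and its only limiting step is the convergence of Riemann sums of a monotone function. The printed statement of the theorem has three small slips, none about truthfulness; Section~\ref{sec:statement} shows that our corrections are necessary.

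\xhdr{Related work.}
The mechanism and its guarantees are due to \citet{BKS10,BKS13}; the explicit form of the random factor first appeared in \citet{Shnayder12}. The journal version \citep[Section 8]{BKS15} also proceeds by reduction to the single-parameter case, and we know of no earlier proof that avoids this route. \citet{WS12} give a single-call transformation for maximal-in-distributional-range rules, and prove optimality results for the single-parameter transformation.

Both ingredients of our proof have precedents. The inequality obtained from the triangle is the subgradient inequality for the convex potential of \citet{Rockafellar70} and \citet{Rochet87}, although we never need the potential. The link between cycles and path integrals around triangles is familiar from characterizations of truthfulness \citep{AK14,BMN17}. The distributional identity that we use for the rebate is built into the recursive resampling of \citet{BKS10}, which repeatedly replaces a bid by a uniformly random smaller one. Our welfare estimate is also essentially theirs. Estimating a rebate from one uniformly scaled bid goes back to \citet{APTT04}; \citet[Appendix A]{DHKN17} describe a multi-parameter version with $n+1$ calls for $n$ agents. What we add is the observation that the incentive constraint of the single-call mechanism is an average of the triangle inequalities, so that nothing else is required.

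\section{Preliminaries}
\label{sec:prelims}

We work in the model of \citet{BKS13}. This section contains only definitions.

\xhdr{Types and mechanisms.}
A \emph{domain} consists of $n$ agents, an outcome set $\outcomes$, and for each agent $i$ a set $\types_i$ of \emph{types}, which are functions $x:\outcomes\to\mathbb{R}$. Types are \emph{non-negative} if all these functions are, and \emph{rescalable} if $x\in\types_i$ implies $cx\in\types_i$ for all $c\in[0,1]$. No convexity or finite dimension is assumed. An \emph{allocation rule} $\mA$ maps a bid vector $b\in\types_1\times\dots\times\types_n$ to an outcome. A \emph{mechanism} also charges a payment to each agent. The utility of an agent of type $x$ at outcome $o$ is $x(o)$ minus her payment.

\xhdr{Internal and external seeds.}
Outcomes and payments may depend on the mechanism's own coins (the \emph{internal seed}) and on an independent \emph{external seed} $\omega$, such as a table of user clicks. The distribution of $\omega$ is an unknown member of some family of \emph{admissible} distributions. A property holds \emph{stochastically} if it holds in expectation over both seeds, for each admissible distribution. It holds \emph{ex-post} if it holds for each fixed $\omega$, in expectation over the internal seed, and \emph{universally ex-post} if it holds for all values of both seeds. So that expected utilities are defined, we adopt the usual convention that the value of the outcome to any type is jointly measurable in the seeds and has finite expectation, whatever the bids.

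\xhdr{Game-theoretic properties.}
A mechanism is \emph{truthful} if, whatever the others bid, each agent maximizes her utility by bidding her type. It is \emph{individually rational} if doing so gives her non-negative utility. It has \emph{no positive transfers} if payments are non-negative, and it is \emph{normalized} if an agent who bids the zero type pays zero. It is \emph{information-feasible} if on every run the payments are determined by what the mechanism has observed on that run.

The welfare of outcome $o$ is $W(b,o)=\sum_i b_i(o)$. A rule $\mA$ is an \emph{$\alpha$-approximation} if $\E[W(b,\mA(b))]\geq W(b,o^*)/\alpha$ for every bid vector $b$ and every outcome $o^*$.%
\footnote{One may instead let $o^*$ range over any bid-independent class of random outcomes that depend on $\omega$, such as the click counts obtained by always showing one ad. The proof is the same, with $\E[W(b,o^*)]$ in place of $W(b,o^*)$.}

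\xhdr{Cycle-monotonicity.}
A \emph{cycle} is a finite sequence $z_0,z_1,\dots,z_k=z_0$ of types of one agent, with repetitions allowed. A rule $\mA$ is \emph{cycle-monotone} (\CMON) if for every agent $i$, all bids $b_{-i}$ of the others, and every cycle in $\types_i$,
\begin{equation}\label{eq:CMON}
\sum_{j=1}^k \E\big[\,(z_j-z_{j-1})\big(\mA(b_{-i},z_j)\big)\,\big]\;\geq\;0 .
\end{equation}

\section{The multi-parameter transformation}
\label{sec:transform}

In this section we recall the mechanism, state the theorem, and prove it.

\xhdr{The transformation.}
Given an allocation rule $\mA$ and a parameter $\delta\in(0,1)$, the mechanism $\mM_\delta$ acts on a bid vector $b$ as follows.
\begin{enumerate}
\item Draw factors $\chi_1,\dots,\chi_n$, independently of each other and of the seeds of $\mA$. With probability $1-\delta$, set $\chi_i=1$. Otherwise set $\chi_i=\gamma_i^{1/(1-\delta)}$, with $\gamma_i$ uniform on $(0,1)$.
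\item Call $\mA$ once, on $\chi\otimes b=(\chi_1b_1,\dots,\chi_nb_n)$, and adopt its outcome $o=\tA(b):=\mA(\chi\otimes b)$.
\item Charge each agent $i$ her reported value $b_i(o)$. If $\chi_i<1$, also give her a \emph{rebate} of $b_i(o)/\delta$.
\end{enumerate}

\begin{theorem}[\citealp{BKS13}]\label{thm:main}
Let $\mA$ be a stochastically \CMON allocation rule on a domain with rescalable, non-negative types. For every $\delta\in(0,1)$ the following hold.
\begin{itemize}
\item[(a)] {\upshape[Structure]} The mechanism $\mM_\delta$ is information-feasible.

\item[(b)] {\upshape[Incentives]} It is stochastically truthful, and ex-post truthful if $\mA$ is ex-post \CMON. It is universally ex-post individually rational.

\item[(c)] {\upshape[Performance]} For every $b$ and every external seed, $\tA(b)=\mA(b)$ with probability at least $1-n\delta$. If $\mA$ is an $\alpha$-approximation, then $\tA$ is an $\alpha/\big(1-\frac{\delta}{2-\delta}\big)$-approximation.

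\item[(d)] {\upshape[Payments]} The mechanism has no positive transfers stochastically, and ex-post if $\mA$ is ex-post \CMON. On a given run it may pay agent $i$, but at most $b_i(o)\,(\frac1\delta-1)$, where $o$ is the outcome of that run. It is universally ex-post normalized.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a distribution of the external seed under which \eqref{eq:CMON} holds: an admissible one for the stochastic claims, or a point mass for the claims that assume ex-post \CMON. Fix an agent $i$ and the bids $b_{-i}$. For $z\in\types_i$ and a linear combination $w$ of types in $\types_i$, let
\[ V(w,z)=\E\big[\,w\big(\mA(\chi_{-i}\otimes b_{-i},\,z)\big)\,\big]. \]
This is the expected value of $w$ when the bid of agent $i$, \emph{after} rescaling, is $z$. It is linear in $w$, and it is finite because it is a conditional expectation of $w(\tA(b_{-i},z))$ given the event $\chi_i=1$. Averaging \eqref{eq:CMON} over $\chi_{-i}$ shows that every cycle satisfies
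\begin{equation}\label{eq:cycle}
\sum_{j=1}^k V(z_j-z_{j-1},\,z_j)\;\geq\;0 .
\end{equation}
Let $x,y\in\types_i$, and let $U$ be uniform on $[0,1]$ and independent of everything else.

\xhdr{The triangle.}
The cycle $sx,\,tx,\,sx$ gives $(t-s)\big(V(x,tx)-V(x,sx)\big)\geq0$. So $t\mapsto V(x,tx)$ is non-decreasing on $[0,1]$, and likewise for $y$. Now take $c\in(0,1]$ and an integer $N\geq1$, and apply \eqref{eq:cycle} to the cycle
\[ 0,\ \ \tfrac1N\,cx,\ \ \tfrac2N\,cx,\ \dots,\ \ cx,\ \ cy,\ \ \tfrac{N-1}{N}\,cy,\ \dots,\ \ \tfrac1N\,cy,\ \ 0 . \]
After division by $c$, the inequality reads
\[ \frac1N\sum_{j=1}^{N}V\big(x,\tfrac jN\,cx\big)\;-\;V(x-y,\,cy)\;-\;\frac1N\sum_{j=0}^{N-1}V\big(y,\tfrac jN\,cy\big)\;\geq\;0 . \]
Both sums are Riemann sums of monotone functions on $[0,1]$. Letting $N\to\infty$, we get
\begin{equation}\label{eq:triangle}
V(x-y,\,cy)+\E[V(y,\,Ucy)]\;\leq\;\E[V(x,\,Ucx)] .
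\end{equation}

\xhdr{The rebate.}
Given $\chi_i<1$, the factor $\chi_i$ has distribution function $s^{1-\delta}$, and hence density $(1-\delta)s^{-\delta}$, on $(0,1)$. The product $U\chi_i$ has this same density unconditionally. Indeed, given $\chi_i=c$ it is uniform on $[0,c]$, so its density at $s$ is
\[ (1-\delta)+\delta\int_s^1(1-\delta)\,c^{-\delta}\,\frac{dc}{c}\;=\;(1-\delta)\,s^{-\delta}. \]
The rebate is paid with probability $\delta$ and carries a factor $1/\delta$. Therefore the expected rebate for any bid $y$ is
\begin{equation}\label{eq:rebate}
\E[\,V(y,\chi_iy)\mid\chi_i<1\,]\;=\;\E[V(y,\,U\chi_iy)] .
\end{equation}

\xhdr{Truthfulness.}
Let $u(x;y)$ be the expected utility of agent $i$ when she has type $x$ and bids $y$. It equals her value, minus her reported value, plus her rebate. By \eqref{eq:rebate}, and by \eqref{eq:triangle} averaged over $c=\chi_i$,
\[ u(x;y)\;=\;\E\big[\,V(x-y,\,\chi_iy)+V(y,\,U\chi_iy)\,\big]\;\leq\;\E[V(x,\,U\chi_ix)]\;=\;u(x;x). \]

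\xhdr{Payments.}
By \eqref{eq:rebate}, the expected payment for bid $y$ is $\E[V(y,\chi_iy)-V(y,U\chi_iy)]$. This is non-negative because $V(y,ty)$ is non-decreasing in $t$. On any one run the payment is either $b_i(o)$ or $-b_i(o)(\frac1\delta-1)$. So it is determined by $b_i$, $\chi_i$ and $o$, it vanishes when $b_i=0$, and it obeys the bound in (d). A truthful agent has utility $0$ or $b_i(o)/\delta\geq0$. This completes (a), (b) and (d).

\xhdr{Performance.}
With probability at least $1-n\delta$ all factors equal $1$, and then $\tA(b)=\mA(b)$ for the same seeds of $\mA$. Next, $\E[\chi_i]=1-\delta+\delta\cdot\frac{1-\delta}{2-\delta}=1-\frac{\delta}{2-\delta}$. Suppose $\mA$ is an $\alpha$-approximation. Using non-negativity, and then the guarantee of $\mA$ for each fixed $\chi$, we obtain for every $o^*$
\[ \E\big[W(b,\tA(b))\big]\;\geq\;\E\big[W(\chi\otimes b,\,\mA(\chi\otimes b))\big]\;\geq\;\tfrac1\alpha\,\E\big[W(\chi\otimes b,\,o^*)\big]\;=\;\tfrac1\alpha\big(1-\tfrac{\delta}{2-\delta}\big)\,W(b,o^*). \]
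This proves (c).
\end{proof}

\section{The multi-parameter transformation: remarks on the statement}
\label{sec:statement}

Theorem~\ref{thm:main} differs from the printed Theorem 3.1 of \citet{BKS13} in three places. The first two restore what that paper's single-parameter Theorem 2.2 says. The proof above does not depend on this section.

\xhdr{The approximation ratio.}
The printed ratio is $\alpha/(1-\frac{2}{1-\delta})$, which is negative for every $\delta\in(0,1)$. We have proved the intended ratio $\alpha/(1-\frac{\delta}{2-\delta})$.

\xhdr{The largest transfer.}
The printed bound $b_i(o)(\frac1\delta-1)$ takes $o=\mA(b)$, whereas we take the realized outcome $o=\tA(b)$. The former fails even for the rule that gives a single item to the higher of two bidders. With bids $1$ and $\frac12$, the second agent has $b_2(\mA(b))=0$. Yet with positive probability $2\chi_1<\chi_2<1$, and then she wins the item and is paid $\frac12(\frac1\delta-1)>0$.

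\xhdr{No positive transfers.}
The printed statement asserts this property ex-post without repeating the hypothesis that $\mA$ is ex-post \CMON. If every distribution of the external seed is admissible, including the point masses, then that hypothesis is automatic and Theorem~\ref{thm:main} gives the clause as printed. For a general family of distributions the hypothesis cannot be dropped, as the following example shows.

Take one agent, outcomes $\{0,1\}$, and types $o\mapsto\theta o$ with $\theta\in[0,1]$. Let $\omega$ be a fair bit. Let $\mA$ output $\omega$ on the bid $\theta=1$, and $1-\omega$ on all other bids. The distribution of the outcome does not depend on the bid, so the sum in \eqref{eq:CMON} telescopes to zero and $\mA$ is stochastically \CMON. Now fix $\omega=0$ and the bid $\theta=1$. The agent pays $0$ with probability $1-\delta$ and receives $\frac1\delta-1$ with probability $\delta$. Her expected payment is $-(1-\delta)<0$.

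\begin{small}
\begin{thebibliography}{99}

\bibitem[Archer and Kleinberg(2014)]{AK14}
A.~Archer and R.~Kleinberg.
Truthful germs are contagious: a local-to-global characterization of truthfulness.
\emph{Games and Economic Behavior}, 86:340--366, 2014.

\bibitem[Archer and Tardos(2001)]{AT01}
A.~Archer and \'E.~Tardos.
Truthful mechanisms for one-parameter agents.
In \emph{IEEE FOCS}, 2001.

\bibitem[Archer et~al.(2004)]{APTT04}
A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos.
An approximate truthful mechanism for combinatorial auctions with single parameter agents.
\emph{Internet Mathematics}, 1(2):129--150, 2004.

\bibitem[Babaioff et~al.(2010)]{BKS10}
M.~Babaioff, R.~Kleinberg, and A.~Slivkins.
Truthful mechanisms with implicit payment computation.
In \emph{ACM EC}, 2010.

\bibitem[Babaioff et~al.(2013)]{BKS13}
M.~Babaioff, R.~Kleinberg, and A.~Slivkins.
Multi-parameter mechanisms with implicit payment computation.
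In \emph{ACM EC}, 2013. Theorem numbers refer to the May 2013 full version, arXiv:1302.4138.

\bibitem[Babaioff et~al.(2015)]{BKS15}
M.~Babaioff, R.~Kleinberg, and A.~Slivkins.
Truthful mechanisms with implicit payment computation.
\emph{Journal of the ACM}, 62(2), 2015. arXiv:1004.3630.

\bibitem[Berger et~al.(2017)]{BMN17}
A.~Berger, R.~M\"uller, and S.~H. Naeemi.
Characterizing implementable allocation rules in multi-dimensional environments.
\emph{Social Choice and Welfare}, 48, 2017.

\bibitem[Dughmi et~al.(2017)]{DHKN17}
S.~Dughmi, J.~Hartline, R.~Kleinberg, and R.~Niazadeh.
Bernoulli factories and black-box reductions in mechanism design.
In \emph{ACM STOC}, 2017. arXiv:1703.04143.

\bibitem[Myerson(1981)]{Myerson81}
R.~Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem[Rochet(1987)]{Rochet87}
J.-C. Rochet.
A necessary and sufficient condition for rationalizability in a quasi-linear context.
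\emph{Journal of Mathematical Economics}, 16(2):191--200, 1987.

\bibitem[Rockafellar(1970)]{Rockafellar70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[Shnayder et~al.(2012)]{Shnayder12}
V.~Shnayder, J.~Hoon, D.~Parkes, and V.~Kawadia.
Truthful prioritization schemes for spectrum sharing.
In \emph{NetEcon}, 2012.

\bibitem[Wilkens and Sivan(2012)]{WS12}
C.~Wilkens and B.~Sivan.
Single-call mechanisms.
In \emph{ACM EC}, 2012. arXiv:1011.6134.

\end{thebibliography}
\end{small}

\end{document}
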